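\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\lm}{\lambda}
\newcommand{\Lm}{\Lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\vs}{\varsigma}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{\bf Asymptotically Exact Maximal Inequalities for Super-martingales
with H\"older-$\frac12$ Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how far Chen's maximal version of the
Hoeffding--Azuma inequality can be improved. It concerns super-martingales with
$|X_t-X_s|^2\le\V_t-\V_s$ for all $s\le t$, where $\V$ is deterministic, and it
bounds a line-crossing probability by $e^{-x^2/2}$. We show that the worst case
over all such processes, and all $\V$ with jumps at most $1/N$ of its value at
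the reference time, is
\[
e^{-\Lm x^2/2}\big[\Pr\{\chi_3^2\le\Lm(1-x^2)\}+o(1)\big],
\qquad \Lm=2\ln\ln N+3\ln\ln\ln N-\ln\pi,
\]
as $N\to\infty$, uniformly in $x>0$. One explicit martingale gives the lower
bound for all $x$. We also find, uniformly in $d$, the asymptotically largest
variance of an $\mathbb R^d$-valued martingale with $\|X_k-X_j\|^2\le k-j$ for
all integers $j\le k$.
\end{abstract}

\section{Introduction}

The inequality of Hoeffding \cite{Hoeffding} and Azuma \cite{Azuma} is a basic
means of controlling a martingale. Chen \cite[Corollary 6]{Chen} gave it a form
that covers continuous time and holds at all times at once. Suppose that a
right-continuous super-martingale $X$ and a deterministic right-continuous
function $\V$ satisfy $X_0=\V_0=0$ and
\begin{equation}\label{hol}
|X_t-X_s|^2\le \V_t-\V_s\quad\text{almost surely, for all } t\ge s\ge0 .
\end{equation}
(Chen allows an adapted center $Y_s$ in place of $X_s$, but the case $t=s$
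forces $Y_s=X_s$.) Then, for $x>0$ and $\V_\tau>0$,
\begin{equation}\label{chen}
\Pr\Big\{\sup_{t>0}\Big[X_t-\frac{x\sqrt{\V_\tau}}2
\Big(1+\frac{\V_t}{\V_\tau}\Big)\Big]\ge0\Big\}\le e^{-x^2/2}.
\end{equation}

If time is discrete and (\ref{hol}) is imposed only on consecutive times, then
(\ref{chen}) still holds \cite{Blackwell,Howard}, and simple random walk attains
it in the limit. The sharper finite-horizon bounds of Pinelis \cite{Pinelis} and
Kato \cite{Kato} also use one-step hypotheses, so they cannot tend to zero at
fixed $x$. Condition (\ref{hol}) is stronger: it makes the paths H\"older
continuous of order $\frac12$ with respect to the clock $\V$. We know of no
earlier tail bound that exploits this.

We show that the gain is governed by the largest jump of the clock. If the jumps
are at most $\V_\tau/N$, the best bound in (\ref{chen}) at fixed $x<1$ decays
like a power of $\ln N$. We find it up to a factor $1+o(1)$, construct a
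martingale that attains it, and describe the transition at $x=1$. We then show
that for vector-valued martingales the loss of variance caused by (\ref{hol})
disappears exactly when the dimension is much larger than $\ln\ln N$.

The closest earlier work concerns square variation. Taylor \cite{Taylor} found
the exact variation of Brownian paths. Improving on Qian \cite{Qian}, Lewko and
Lewko \cite{Lewko} proved that the square variation of $n$ steps of a centered
random walk of unit variance is $(2+o(1))n\ln\ln n$ in probability. This explains
the leading term of our constant $\Lm$. Since $\Lm$ appears in an exponent, we
need a Brownian version with additive error $o(1)$, which we derive in
Appendix \ref{appA} from a tail formula of Chan and Lai \cite{ChanLai}.
Reparametrizing a path by its variation is a standard device \cite{FV}. In
higher dimensions we use an idea of Drucker \cite{Drucker}: at most dyadic
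scales, the average of a bounded sequence over a block predicts its average over
the next block.

Section 2 contains the maximal inequalities, Section 3 the variance inequalities,
and Section 4 concludes. The proofs are in the Appendices.

We write $\Lm=2\ln\ln N+3\ln\ln\ln N-\ln\pi$ for large integers $N$. The letter
$B$ denotes standard Brownian motion, $\Phi$ the standard normal distribution
function, and $\chi_d^2$ a chi-square variable with $d$ degrees of freedom. For
$I=[s,t]$ we put $|I|=t-s$ and $B(I)=B_t-B_s$, and likewise for other processes.
A \emph{family} is a finite set of compact intervals with disjoint interiors.
The symbols $\vee$ and $\wedge$ stand for maximum and minimum, $z_+=z\vee0$, and
$O_P,o_P$ are orders in probability.

\section{Maximal Inequalities}

Call $(X,\V,\tau)$ \emph{$N$-admissible} if it satisfies the assumptions of
(\ref{chen}) and every jump of $\V$ is at most $\V_\tau/N$. Let $P(N,x)$ be the
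supremum of the left side of (\ref{chen}) over all $N$-admissible triples.

The extremal example is Brownian motion run on the clock of its own square
variation. Let $\psi(r)=(2r-1)_+$ for $0\le r\le1$ and $\psi(r)=r^2$ for
$r\ge1$. Define
\begin{equation}\label{star}
\omega(t)=\sup_{\mathcal I}\sum_{I\in\mathcal I}\psi(|B(I)|),\qquad
T_k^*=\inf\{t:\omega(t)\ge k\},\qquad X^*_k=B_{T_k^*},
\end{equation}
where $\mathcal I$ ranges over families in $[0,t]$. Lemma \ref{Lstar} shows that
$X^*$ is a martingale with $|X_k^*-X_j^*|^2\le k-j$. Thus
$X^*_{\lfloor t\rfloor}$, with $\V_t=\lfloor t\rfloor$ and $\tau=N$, is
$N$-admissible for every $N$.

\begin{theorem}\label{T1}
As $N\to\infty$, uniformly in $x>0$,
\begin{equation}\label{main}
P(N,x)=e^{-\Lm x^2/2}\big[\Pr\{\chi_3^2\le\Lm(1-x^2)\}+o(1)\big].
\end{equation}
The crossing probability of $X^*$ obeys the same formula, and $P(N,x)=0$ for
$x>1$. If $\Lm x^2\to\infty$, then the worst case over $N$-admissible
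martingales, with $|X_t|$ in place of $X_t$ in (\ref{chen}), is twice the right
side of (\ref{main}).
\end{theorem}

The proof is in Appendix \ref{appB}. One of the three degrees of freedom comes
from the time of the crossing. The other two come from the initial dip of the
path below zero, which enlarges the increment that (\ref{hol}) must permit.
For fixed $x$ the theorem reads as follows.

\begin{corollary}
For $0<x<1$, as $N\to\infty$,
\[
P(N,x)\sim\Big(\frac{\sqrt\pi}{\ln N\,(\ln\ln N)^{3/2}}\Big)^{x^2}.
\]
\end{corollary}

A continuous clock is allowed for every $N$, so the left side of (\ref{chen}) is
then zero. For martingales this limiting case is classical, because Brownian
motion has infinite square variation.

The same martingale is extremal for other boundaries. For a function $g$, let
$P(N,g)$ be the supremum of
$\Pr\{\sup_t[X_t-\sqrt{\V_\tau}\,g(\V_t/\V_\tau)]\ge0\}$ over $N$-admissible
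triples.

\begin{theorem}\label{T2}
Let $g:[0,\infty)\to(0,\infty]$ be fixed and non-decreasing. Assume that
$g(u)\ge c(1+u)$ for some $c>0$ and all $u$, and that $g(u)<\sqrt u$ for some
$u$. Then, as $N\to\infty$,
\[
P(N,g)\sim\Pr\{B_u>\sqrt\Lm\,g(u)\ \text{for some }u\ge0\},
\]
and $X^*$ attains this asymptotically.
\end{theorem}

Appendix \ref{appC} gives the proof. For example, take $g=x\in(0,1)$ on $[0,1]$
and $g=\infty$ afterwards. The worst case of
$\Pr\{\sup_{t\le\tau}X_t\ge x\sqrt{\V_\tau}\}$ is then asymptotic to
$2[1-\Phi(x\sqrt\Lm)]$.

\section{Variance Inequalities}

Let $v(N,d)$ be the supremum of $\E\|X_N\|^2$ over martingales in Euclidean
space $\mathbb R^d$ with $X_0=0$ and $\|X_k-X_j\|^2\le k-j$ for all integers
$0\le j\le k\le N$. Clearly $v(N,d)\le N$, and orthogonal steps give equality
when $d\ge N$. For $d\ge2$ a martingale need not be a time change of Brownian
motion, since it can steer away from a direction in which an increment is
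becoming large. Our last result shows that steering gains nothing to first
order.

\begin{theorem}\label{T3}
Let $\theta>1$ solve $\theta-1-\ln\theta=\frac{2\ln\ln N}{d}$. As $N\to\infty$,
uniformly in $d\ge1$,
\[
v(N,d)=(1+o(1))\,N/\theta .
\]
In dimension one, more precisely, $v(N,1)=N/(\Lm+o(1))$.
\end{theorem}

The proof is in Appendix \ref{appD}. In particular,
$v(N,d)\sim dN/(2\ln\ln N)$ when $d=o(\ln\ln N)$, and $v(N,d)\sim N$ if and only
if $d/\ln\ln N\to\infty$.

\section{Conclusion}

We have found the asymptotically best form of (\ref{chen}) under its own
hypothesis (\ref{hol}), in terms of the largest jump of the clock. Below the
threshold $x=1$ the clock can be divided by $\Lm$, and not even an additive
constant can be gained in this divisor. We give no rate for the error terms.
When $\Lm(1-x^2)\downarrow0$, formula (\ref{main}) yields only
$P(N,x)=o(e^{-\Lm/2})$, and we have not determined the order there.

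\appendix

\section{An Estimate for the Square Variation of Brownian Motion}\label{appA}

We use Gaussian concentration in the following form \cite[Theorem 5.8]{BLM}. If
$\Xi$ is the almost surely finite supremum of a separable centered Gaussian
process with variances at most $\sigma^2$, then
\begin{equation}\label{gauss}
\operatorname{Var}\Xi\le\sigma^2,\qquad
\Pr\{\Xi>\E\Xi+z\}\le e^{-z^2/(2\sigma^2)}\quad(z>0).
\end{equation}

Extend $B$ to negative times. Let $W_{a,b}(J)$ be the supremum of
$\sum_I B(I)^2$ over families in $J$ with lengths in $[a,b]$. It is
superadditive in $J$, so
\[
\lm(r)=\lim_{T\to\infty}T^{-1}\E W_{1,e^r}([0,T])
\]
exists and is non-decreasing in $r$. By scaling, the corresponding limit for
$W_{a,b}$ is $\lm(\ln(b/a))$. We have $\lm(1)<\infty$, because a family with
lengths at least $1$ has at most one left endpoint in each $[i,i+1)$. Splitting
the lengths into the ranges $[e^i,e^{i+1}]$ gives $\lm(r)\le C(1+r)$.

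\begin{lemma}\label{Lhom}
Let $W=W_{a,b}$ with $b<\infty$, $\lm=\lm(\ln(b/a))$, $\rho\ge1$ and
$T\ge\rho^2b$. Let $I^+$ be $I$ extended by $b$ at both ends. Let $D$ be the
supremum of
\[
\sum_I\big[(\lm|I|-W(I))_++(W(I^+)-\lm|I|)_+\big]
\]
over families in $[0,T]$ with lengths at least $\rho^2b$. Then
$\E D\le C(1+\lm)T\rho^{-1/2}$, with $C$ absolute.
\end{lemma}

\begin{proof}
Sorting intervals by their left endpoints gives
$W([0,kt])\le\sum_{i<k}W([it,(i+1)t+b])$. Together with superadditivity, this
yields $\lm(|J|-b)\le\E W(J)\le\lm|J|$. Moreover, $\sqrt{W(J)}$ is the supremum
of the Gaussian variables $\sum c_IB(I)$ with $\sum c_I^2\le1$, whose variances
are at most $b$. So $\operatorname{Var}\sqrt{W(J)}\le b$, and
\[
\E\big|W(J)-\lm|J|\big|\le2\sqrt{\lm b|J|}+(1+\lm)b .
\]
Put $J_i=[i\rho b,(i+1)\rho b]$ and
$\Delta_i=|W(J_i)-\lm\rho b|+|W(J_i^+)-\lm\rho b|$. Then
$\E\Delta_i\le C(1+\lm)b\sqrt\rho$. Since
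\[
W(I)\ge\sum_{J_i\subseteq I}W(J_i),\qquad
W(I^+)\le\sum_{J_i\cap I^+\ne\emptyset}W(J_i^+),
\]
the term of $I$ in $D$ is at most
$6\lm\rho b+\sum_{J_i\cap I^+\ne\emptyset}\Delta_i$. A family has at most
$T/(\rho^2b)$ members. Each $i$ occurs for at most five of them, and at most
$5T/(\rho b)$ values of $i$ can occur. Taking expectations proves the lemma.
\end{proof}

Identify $[s,s+u]$ with the point $(s,u)$, and put
$q(\lm)=(2\pi)^{-1/2}\lm^{3/2}e^{-\lm/2}$. For a compact rectangle $K$ in
$\{u>0\}$, let $\nu(K)=\iint_Ku^{-2}\,ds\,du$. By
\cite[Theorem 2.1 and Example 2.2]{ChanLai}, as restated in
\cite[Corollary 3.15]{Kab},
\[
\Pr\Big\{\sup_{I\in K}B(I)/\sqrt{|I|}>\sqrt\lm\Big\}\sim\tfrac14\nu(K)q(\lm)
\qquad(\lm\to\infty).
\]
The difference of two standardized increments has variance at most $2$. By
(\ref{gauss}), this event occurs for both $B$ and $-B$ with probability at most
$e^{-\lm+O(\sqrt\lm)}$. Hence $S_K=\sup_{I\in K}B(I)^2/|I|$ satisfies
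\begin{equation}\label{tail}
\Pr\{S_K>\lm\}\sim\tfrac12\nu(K)q(\lm),\qquad \E(S_K-\lm)_+\sim\nu(K)q(\lm).
\end{equation}

As in \cite{Kab}, we tile the half-plane by scaled copies of one rectangle. For
$0<\eta\le\frac12$ and integers $i,j$, the \emph{cells} of row $j$ are
\[
K_{ij}=[i\eta e^{j\eta},(i+1)\eta e^{j\eta}]\times[e^{j\eta},e^{(j+1)\eta}].
\]
All $S_{K_{ij}}$ have the same law, and any two intervals of one cell overlap.
Therefore, for every family,
\begin{equation}\label{cells}
\sum_I\big(B(I)^2-\lm|I|\big)\le\sum_{i,j}e^{(j+1)\eta}(S_{K_{ij}}-\lm)_+,
\end{equation}
where the right sum runs over any set of cells covering the family.

Let $U(T)$ be the supremum of the left side of (\ref{cells}) over families in
$[0,T]$ with lengths in $[1,e^w]$, and let
$\Gamma(\lm,w)=\lim_{T\to\infty}\E U(T)/T$. The limit exists by superadditivity.
It is positive and non-increasing in $\lm$, and it is unchanged if the range of
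lengths is rescaled.

\begin{lemma}\label{Lband}
As $\lm\to\infty$, $\Gamma(\lm,w)\sim wq(\lm)$ uniformly for $1\le w\le\lm^2$.
\end{lemma}

\begin{proof}
Fix $\eta$. Row $j$ has $1/(\eta e^{j\eta})$ cells per unit time, and
$\nu(K_{ij})=\eta(1-e^{-\eta})$. By (\ref{tail}) and (\ref{cells}),
\[
\Gamma(\lm,w)\le(1+o(1))(w/\eta+1)(e^\eta-1)q(\lm).
\]

For the lower bound, shrink each cell by replacing $i+1$ and $j+1$ with
$i+1-\eta$ and $j+1-\eta$. The shrunken cells have measure
$\nu_\eta=\eta(1-\eta)(1-e^{-\eta(1-\eta)})$. If $I,I'$ lie in distinct shrunken
cells $K,K'$, their correlation $|I\cap I'|/\sqrt{|I||I'|}$ is at most
$\varrho=e^{-\eta^2/2}\vee\sqrt{1-\eta^2e^{-\eta}}<1$. Applying (\ref{gauss}) to
$\sqrt{S_K}+\sqrt{S_{K'}}$ gives
$\Pr\{S_K\wedge S_{K'}>\lm\}\le e^{-\lm/(1+\varrho)+O(\sqrt\lm)}$. So, for some
$c_\eta>0$ and all large $\lm$,
\[
\E[(S_K-\lm)_+;\,S_{K'}>\lm]\le\lm\Pr\{S_K\wedge S_{K'}>\lm\}+\E(S_K-2\lm)_+
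\le e^{-c_\eta\lm}q(\lm).
\]

Consider the shrunken cells in rows $0\le j\le w/\eta-1$ whose intervals all lie
in $[0,T]$. Call $K'\ne K$ a rival of $K$ if its row is at least that of $K$ and
one of its intervals meets an interval of $K$. Each cell has at most $C_\eta w$
rivals. Select a maximizing interval from each $K$ such that $S_K>\lm$ and
$S_{K'}\le\lm$ for all its rivals. The selected intervals are disjoint, and one
from row $j$ contributes at least $e^{j\eta}(S_K-\lm)$. Hence
\[
\Gamma(\lm,w)\ge(w/\eta-1)\,\eta^{-1}
\big[(1-o(1))\nu_\eta-C_\eta we^{-c_\eta\lm}\big]q(\lm).
\]
Let $\lm\to\infty$ and then $\eta\to0$ in both bounds, noting that
$\nu_\eta\sim\eta^2$.
\end{proof}

\begin{lemma}\label{Lrate}
As $r\to\infty$, $\lm(r)=2\ln r+3\ln\ln r-\ln\pi+o(1)$.
\end{lemma}

\begin{proof}
Let $\beta,w>0$ and $\delta=C(1+\lm(r))e^{-\beta/4}$. We first show that
\begin{align}
\lm(r+\beta+w)&\ge\lm(r)+\Gamma(\lm(r),w)-\delta,\label{rlow}\\
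\lm(r+\beta+w)&\le\lm(r+\beta)+\Gamma(\lm(r),w)+\delta.\label{rup}
\end{align}
Take $W=W_{1,e^r}$ and $\rho=e^{\beta/2}$ in Lemma \ref{Lhom}. Call $I$ long if
$e^{r+\beta}\le|I|\le e^{r+\beta+w}$.

For (\ref{rlow}), insert any family of long intervals into a family for
$W([0,T])$, and delete the old intervals that they meet. Those meeting $I$ lie in
$I^+$, so the sum grows by at least $\sum_I(B(I)^2-\lm(r)|I|)-D$. For
(\ref{rup}), take a family with lengths in $[1,e^{r+\beta+w}]$ and replace each
long $I$ by an optimal family for $W(I)$. The sum falls by at most
$\sum_I(B(I)^2-\lm(r)|I|)+D$. In both cases, take suprema and expectations, divide
by $T$, and let $T\to\infty$.

If $\lm(r)$ had a finite limit $\lm_\infty$, then (\ref{rlow}) would give
$\Gamma(\lm_\infty,1)\le0$. So $\lm(r)\to\infty$. Put $F=2/q$, for which
$F'(\lm)=(1-3/\lm)/q(\lm)$. The lemma follows by taking logarithms once we show
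that $F(\lm(r))\sim r$.

Let $r_0=1$, $\lm_j=\lm(r_j)$ and $r_{j+1}=r_j+4\lm_j+\lm_j^2$. By Lemma
\ref{Lband} and (\ref{rlow}) with $\beta=4\lm_j$ and $w=\lm_j^2$, we have
$\lm_{j+1}\ge\lm_j+(1-o(1))\lm_j^2q(\lm_j)$. Consequently,
\[
F(\lm_{j+1})-F(\lm_j)\ge(1-o(1))(r_{j+1}-r_j).
\]
Since $r_{j+1}-r_j=o(F(\lm_j))$, summation and monotonicity give
$F(\lm(r))\ge(1-o(1))r$.

Next apply (\ref{rup}) at $r-\sqrt r$, with $\beta=\sqrt r$ and $w=1$:
\[
\lm(r+1)-\lm(r)\le(1+o(1))\,q(\lm(r-\sqrt r))+O(re^{-\sqrt r/4}).
\]
By the bound just proved, the right side is $O(1/r)$. Thus $\lm(r)=O(\ln r)$ and
$\lm(r)-\lm(r-\sqrt r)\to0$, so the right side is in fact $(1+o(1))q(\lm(r))$.
This gives $F(\lm(r+1))-F(\lm(r))\le1+o(1)$, and hence
$F(\lm(r))\le(1+o(1))r$.
\end{proof}

From now on $\ell=\ln N$, and inequalities are asserted for large $N$. Note that
$e^{\Lm/2}=\ell^{1+o(1)}$ and $q(\Lm)\sim2/\ell$. Put
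\[
a_0=e^{\sqrt\ell},\qquad b_0=Ne^{-\sqrt\ell},\qquad
\lm_*=\lm(\ell-2\sqrt\ell)=\Lm+o(1).
\]

\begin{lemma}\label{Lunif}
Outside an event of probability $O(\ell^{-3})$,
$W_{a_0,b_0}(I)\ge\lm_*|I|-N\ell^{-2}$ for all intervals
$I\subseteq[0,N\ell^4]$.
\end{lemma}

\begin{proof}
Let $\rho=e^{\sqrt\ell/4}$. If $|I|<\rho^2b_0$, the right side is negative. For
the other intervals use Lemma \ref{Lhom}, which gives
$\E D\le C\Lm N\ell^4e^{-\sqrt\ell/8}$, and Markov's inequality.
\end{proof}

\section{Proof of Theorem \ref{T1}}\label{appB}

\subsection{Embedding of an Admissible Process}

Rescale an $N$-admissible triple so that $\V_\tau=N$. By right-continuity,
(\ref{hol}) holds almost surely for all pairs of times simultaneously. Let
$t_k=\inf\{t:\V_t\ge k\}$ and $Z_k=X_{t_k}$. If $t_k=\infty$, then $X$ is bounded
and convergent, and we use its limit. The sequence $Z$ is a super-martingale.
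Since the jumps of $\V$ are at most $1$,
\begin{equation}\label{Z}
|Z_k-Z_j|\le\sqrt{k-j}+1\quad(j\le k),\qquad |X_t-Z_{\lfloor\V_t\rfloor}|\le1 .
\end{equation}

Let $Z=M-A$ be the Doob decomposition in the natural filtration of $Z$. Then $A$
is non-decreasing, the increments of $M$ are bounded by $4$, and $Z$ is
determined by $M$. We use the Skorokhod embedding for martingales
\cite[Theorem A.1]{HH}, which is built from exit times of intervals. It lets us
assume that $M_k=B_{T_k}$, where $0=T_0\le T_1\le\cdots$ are stopping times,
$\E T_k=\E M_k^2$, and $|B_s-M_{k-1}|\le4$ on $[T_{k-1},T_k]$. With
$j(s)=\min\{j:T_j\ge s\}$, whenever this is defined, we have
\begin{equation}\label{round}
Z_k\le B_{T_k},\qquad |B_s-M_{j(s)}|\le8 .
\end{equation}

\begin{lemma}\label{Lemb}
Let $n=\lfloor N\ell\rfloor$. Outside an event of probability $O(\ell^{-3})$,
uniformly over $N$-admissible triples,
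\[
\lm_*T_k\le k+N/\ell\quad\text{for all }k\le n,\qquad
Z_k<k/(\Lm\sqrt N)\quad\text{for all }k>n .
\]
\end{lemma}

\begin{proof}
We have $\E T_n\le16n$ and $\E A_n=-\E Z_n\le\sqrt n+1$. Outside probability
$O(\ell^{-3})$ we may therefore assume that $T_n\le N\ell^4$, that
$A_n\le\ell^4\sqrt N$, and that the conclusion of Lemma \ref{Lunif} holds. By the
reflection principle and a union bound, we may also assume that
$|B(I)|\le\ell\sqrt{b_0}$ whenever $I\subseteq[0,N\ell^4]$ and $|I|\le b_0$.

Take $k\le n$ and a family in $[0,T_k]$ with lengths in $[a_0,b_0]$. For a member
$I=[s,t]$, (\ref{Z}) and (\ref{round}) give
\[
|B(I)|\le\sqrt{j(t)-j(s)}+17+\big[(A_{j(t)}-A_{j(s)})\wedge\ell\sqrt{b_0}\big].
\]
The index ranges $(j(s),j(t)]$ are disjoint subsets of $(0,k]$. By Minkowski's
inequality,
\[
\sqrt{W_{a_0,b_0}([0,T_k])}\le\sqrt k+17\sqrt{N\ell^4/a_0}
+\big(A_n\ell\sqrt{b_0}\big)^{1/2}\le\sqrt k+\sqrt N\ell^{-2}.
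\]
Squaring and using Lemma \ref{Lunif} proves the first assertion.

For the second, let $\vartheta=1/(\Lm\sqrt N)$. By Hoeffding's lemma,
$\exp(\vartheta M_k/16-\vartheta^2k/32)$ is a super-martingale. If
$M_k\ge\vartheta k$ for some $k>n$, it reaches $e^{\ell/(32\Lm^2)}$. This has
probability at most $e^{-\ell/(32\Lm^2)}=O(\ell^{-3})$.
\end{proof}

\subsection{Properties of the Extremal Martingale}

\begin{lemma}\label{Lstar}
Let $B$ in (\ref{star}) be $d$-dimensional, with $|\cdot|$ the Euclidean norm.
Then $X^*$ is a martingale, and for $j\le k$ and $t\ge0$,
\[
|X^*_k-X^*_j|^2\le k-j,\qquad |B_t-X^*_{\lfloor\omega(t)\rfloor}|\le1,\qquad
\E|X^*_k|^2=d\,\E T^*_k .
\]
\end{lemma}

\begin{proof}
On a compact time range, uniform continuity of $B$ bounds the number of nonzero
terms in (\ref{star}), so $\omega$ is finite. If $t'-t>0$ is small, cutting a
family in $[0,t']$ at $t$ discards only zero terms and changes at most one other
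term, by a uniformly small amount. So $\omega$ is continuous. It is adapted and
satisfies $\omega(t)-\omega(s)\ge\psi(|B_t-B_s|)$ for $s\le t$. Hence
$\omega(t)\to\infty$ almost surely, $\omega(T_k^*)=k$, and
\[
|B_t-B_s|^2\le1\vee(\omega(t)-\omega(s)).
\]
This gives both inequalities. It also shows that $B$ is bounded up to $T_k^*$, so
optional stopping gives the remaining assertions.
\end{proof}

We return to $d=1$ and put $T=N/\Lm$ and $b=T/\Lm^3$. Call a time $t$ \emph{tame}
if $B(I)^2\le\Lm|I|$ for all $I\subseteq[0,t]$ with $|I|\ge b$. For fixed
$m\ge1$, the intervals in $[0,mT]$ of length at least $b$ are covered by
$O(\Lm^3)$ cells with $\eta=\frac12$. By (\ref{tail}), for large $\lm$,
\begin{equation}\label{tame}
\Pr\{B(I)^2>\lm|I|\text{ for some }I\subseteq[0,mT]\text{ with }|I|\ge b\}
=O(\Lm^3q(\lm)).
\end{equation}
In particular, $mT$ is tame outside an event of probability $O(\Lm^3/\ell)$.

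\begin{lemma}\label{Lclock}
Fix $m\ge1$ and $\ep>0$. Outside an event of probability $O(\ell^{-3})$, every
tame $t\le mT$ satisfies $\omega(t)\le\Lm t+\ep T$.
\end{lemma}

\begin{proof}
Let $a=\ell^{-2}$. Outside probability $O(N\ell^2e^{-c\ell^2})$, no interval in
$[0,mT]$ shorter than $a$ has $|B(I)|>\frac12$. Then
$\omega(t)\le W_{a,\infty}([0,t])$ for $t\le mT$. By (\ref{gauss}) and Lemma
\ref{Lrate}, outside probability $\ell^{-3}$,
\[
W_{a,b}([0,mT])\le\big(\sqrt{(\Lm+o(1))mT}+\sqrt{6b\ln\ell}\big)^2=\Lm mT+o(T).
\]
Assume also the conclusion of Lemma \ref{Lunif}, and note that
$W_{a,b}\ge W_{a_0,b_0}$. Applying it to $[t,mT]$ and using superadditivity, we
get $W_{a,b}([0,t])\le\Lm t+o(T)$ uniformly in $t\le mT$.

Let $t$ be tame. Since $N\ell^{-2}=o(b)$, every $I\subseteq[0,t]$ with $|I|>b$
satisfies $B(I)^2\le\Lm|I|\le W_{a,b}(I)+o(1)|I|$. Replacing each such member of
a family by an optimal family for $W_{a,b}(I)$ shows that
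$W_{a,\infty}([0,t])\le W_{a,b}([0,t])+o(T)$.
\end{proof}

\subsection{Brownian Motion with Drift}

A Brownian motion with drift $-\frac12$ reaches $h>0$ with probability $e^{-h}$.
Conditioned on doing so, it has drift $+\frac12$ up to the hitting time, by
Girsanov's theorem, and drift $-\frac12$ afterwards.

\begin{lemma}\label{Ldrift}
Let $R$ be Brownian motion with drift $\frac12$, and let $\vs=\vs_h$ be its
hitting time of $h$. The following hold as $h\to\infty$.

(I) $Q_h=(\sqrt\vs-\sqrt{2h})^2-2\min_{[0,\vs]}R$ converges in law to $\chi^2_3$.

(II) For fixed $z>0$, with probability at least $\Pr\{\chi_3^2\le z\}-o(1)$,
\[
R(J)+|J|/2\le\sqrt{(2h+z)|J|}\quad\text{for all }J\subseteq[0,\vs]
\text{ with }|J|\ge\vs/2 .
\]
\end{lemma}

\begin{proof}
The process $(\vs_h)$ has stationary independent increments, with mean $2h$ and
variance $8h$. So $\sqrt\vs-\sqrt{2h}$ is asymptotically standard normal. The
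variable $-2\inf R$ is exponential with mean $2$, which is the $\chi_2^2$ law.
With probability tending to one, the infimum is attained before
$\vs_{h^{1/4}}=o_P(\sqrt h)$, and $\vs_h-\vs_{h^{1/4}}$ is independent of the path
up to that time. This proves (I).

The inequality in (II) is equivalent to
\[
H(J):=\big(\sqrt{|J|}-\sqrt{2h+z}\big)^2+2(R(J)-h)\le z .
\]
It suffices to show that $\sup_JH(J)\le Q_h+o_P(1)$. Let $J=[v,v']$ and
$\delta=\vs-|J|$. Uniformly over $\delta\le h^{1/4}$, the square equals
$(\sqrt\vs-\sqrt{2h})^2+o_P(1)$, and $R(J)-h\le-\min_{[0,\vs]}R$. This settles
those intervals.

Now let $h^{1/4}<\delta\le\vs/2$. By the strong law, $R_v\ge v/4-O_P(1)$
uniformly in $v$. By reversing the increments of the hitting times and using the
strong law again, $\sup_{0\le u\le h}(\vs_h-\vs_{h-u}-4u)=O_P(1)$. For
$u=(h-R_{v'})\wedge h$ we have $v'\ge\vs_{h-u}$, so
$h-R_{v'}\ge(\vs-v')/4-O_P(1)$. Thus $2(R(J)-h)\le-\delta/2+O_P(1)$. Also
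$(\sqrt\vs-\sqrt{\vs-\delta})^2\le\delta/5$, so the square in $H(J)$ is at most
$2\delta/5+O_P(1)$. Therefore $H(J)\le-h^{1/4}/10+O_P(1)$ uniformly over these
intervals, while $Q_h\ge0$.
\end{proof}

\subsection{Proof of the Upper Bound}

With $\V_\tau=N$, the boundary in (\ref{chen}) is $L(\V_t)$, where
$L(u)=x(N+u)/(2\sqrt N)$. If $x>1$, then $\sup_u(\sqrt u-L(u))<0$, and so
$P(N,x)=0$.

For the uniform statement it suffices to treat sequences $x=x_N\in(0,1]$ along
which $x$, $\Lm x^2$ and $\Lm(1-x^2)$ converge in $[0,\infty]$. Let
$y=\lim\Lm(1-x^2)$. We may assume that $\lim\Lm x^2>0$. The remaining case
follows from this one, because crossing probabilities are at most $1$ and are
non-increasing in $x$.

Put $\mu=x\lm_*/\sqrt N$, $\delta=\lm_*/\ell$ and $h=x^2\lm_*/2-\delta$, and define
\[
R_v=\mu B_{v/\mu^2}-v/2,\qquad v_k=\mu^2T_k,\qquad \kappa_k=\mu^2k/\lm_* .
\]
Then $R$ is Brownian motion with drift $-\frac12$. Let $\vs$ be its hitting time
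of $h$. Suppose that the event in (\ref{chen}) occurs and that the conclusions of
Lemma \ref{Lemb} hold. By (\ref{Z}), some $k$ has $Z_k\ge L(k)-2$, that is,
\begin{equation}\label{cross}
\mu Z_k\ge\tfrac12(x^2\lm_*+\kappa_k)-2\mu .
\end{equation}
Lemma \ref{Lemb} shows that $k\le n$, and that $v_j\le\kappa_j+\delta$ for
$j\le k$. Since $4\mu\le\delta$, (\ref{round}) and (\ref{cross}) give
\begin{equation}\label{over}
R_{v_k}\ge h+\tfrac12(\kappa_k-v_k)_+ .
\end{equation}
In particular $\vs<\infty$. Hence
$P(N,x)\le e^{-h}+O(\ell^{-3})\sim e^{-\Lm x^2/2}$, which is the required bound
when $y=\infty$.

Let $y<\infty$, so that $h\to\infty$ and $\lm_*-2h=O(1)$. Condition on
$\vs<\infty$. The exceptional event of Lemma \ref{Lemb} still has probability
$o(1)$. The maximum of $R_{\vs+\cdot}-h$ and its last zero are $O_P(1)$, so
(\ref{over}) forces $\kappa_k=\vs+O_P(1)$.

Let $v=O_P(1)$ be the time of the minimum of $R$ on $[0,\vs]$. Put
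$j=j(v/\mu^2)\le k$ and $w=\kappa_k-v+\delta$. Then $w\ge\kappa_k-\kappa_j$, so
(\ref{round}) and (\ref{Z}) give
\[
\mu Z_j\le R_v+v/2+8\mu,\qquad \mu(Z_k-Z_j)\le\sqrt{\lm_*w}+\mu .
\]
Combining these with (\ref{cross}) and completing the square, we obtain
\[
\big(\sqrt w-\sqrt{\lm_*}\big)^2-2R_v\le\lm_*(1-x^2)+\delta+22\mu=y+o(1).
\]
The left side is $Q_h+o_P(1)$, and all error terms are bounded in terms of $R$
alone. By Lemma \ref{Ldrift}(I),
$P(N,x)\le e^{-h}[\Pr\{\chi_3^2\le y\}+o(1)]$.

\subsection{Proof of the Lower Bound}

We may assume that $y>0$. Fix $\ep,z>0$ with $z+2\ep<y$, and fix $m\ge2$. Now put
$\mu=x\Lm/\sqrt N$ and $h=x^2\Lm/2+\ep$, define $R$ and $\vs$ as before, and let
$\sigma=\vs/\mu^2$. Note that $\mu^2T=x^2\Lm$.

Suppose that $\sigma\le mT$, that $\sigma$ is tame, and that the conclusion of
Lemma \ref{Lclock} holds. Then $k=\lfloor\omega(\sigma)\rfloor\le\Lm\sigma+\ep T$.
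By Lemma \ref{Lstar},
\[
\mu L(k)\le\tfrac12(x^2\Lm+\vs+\ep)\le h+\vs/2-\mu=\mu(B_\sigma-1)\le\mu X_k^*,
\]
so $X^*$ crosses the line.

Condition on $\vs<\infty$, an event of probability $e^{-h}\ge\ell^{-2}$. The
exceptional event of Lemma \ref{Lclock} has conditional probability $o(1)$. The
conditional mean of $\sigma/T$ is $2h/(x^2\Lm)=O(1)$, so $\sigma>mT$ has
conditional probability $O(1/m)$. It remains to consider tameness.

If $\lim x<1$, then $\Lm^3/\ell=o(e^{-h})$. By (\ref{tame}), $mT$ is then tame
with conditional probability $1-o(1)$.

If $x\to1$, then $\vs/\Lm\to1$ and $\sigma/T\to1$ in conditional probability. Up
to time $\sigma$ we can write $B_t=\tilde B_t+\mu t$, with $\tilde B$ a Brownian
motion. By (\ref{tame}) with $\lm=\sqrt\Lm$, with probability $1-o(1)$ we have
$|\tilde B(I)|\le\Lm^{1/4}\sqrt{|I|}$ for all $I\subseteq[0,\sigma]$ with
$|I|\ge b$. All these intervals then satisfy $B(I)\ge-\sqrt{\Lm|I|}$. With
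probability $1-o(1)$, those with $|I|\le\sigma/2$ also satisfy
\[
B(I)\le\big(\Lm^{1/4}+\sqrt{\vs/2}\big)\sqrt{|I|}\le\sqrt{\Lm|I|}.
\]
For $|I|\ge\sigma/2$ we apply Lemma \ref{Ldrift}(II), using $2h+z\le\Lm$. Thus
$\sigma$ is tame with conditional probability at least
$\Pr\{\chi_3^2\le z\}-o(1)$.

In both cases $X^*$ crosses with probability at least
$e^{-h}[\Pr\{\chi_3^2\le z\}-O(1/m)-o(1)]$. Letting $m\to\infty$, then $\ep\to0$,
and then $z\uparrow y$ proves (\ref{main}).

The two-sided upper bound follows by applying (\ref{main}) to $X$ and $-X$. For
the lower bound, use the event just constructed for both $B$ and $-B$, which have
the same $\omega$. When one of the two processes $R$ reaches $h$, the other is at
most $-h$. So both events occur with probability at most $2e^{-3h}$, which is
$o(e^{-h})$ when $\Lm x^2\to\infty$. \qed

\section{Proof of Theorem \ref{T2}}\label{appC}

Let $\Xi=\sup_uB_u/g(u)$, which is almost surely finite, and let
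$p(\lm)=\Pr\{\Xi>\sqrt\lm\}$. Taking one $u$ with $g(u)<\sqrt u$ shows that
$p(\Lm)\ge\ell^{-1+c'}$ for some $c'>0$. By Ehrhard's inequality \cite{Ehrhard},
the function $s\mapsto\Phi^{-1}(\Pr\{\Xi\le s\})$ is concave. It is finite and
non-decreasing for large $s$, hence Lipschitz there. The derivative of
$\ln(1-\Phi(z))$ is $O(z)$ for large $z$, so
\begin{equation}\label{lip}
|\ln p(\lm)-\ln p(\Lm)|\le C_g|\lm-\Lm|\qquad\text{for }|\lm-\Lm|\le1 .
\end{equation}

If an admissible process crosses, then by (\ref{Z}) some $k$ has
$Z_k\ge\sqrt N g(k/N)-2$, and this forces $k\ge c^2N/2$. Outside the exceptional
event of Lemma \ref{Lemb}, we have $k\le n$ and $\lm'T_k\le k$, where
$\lm'=\lm_*/(1+2c^{-2}\ell^{-1})=\Lm+o(1)$. Since $g$ is non-decreasing and
$g\ge c$,
\[
B_{T_k}\ge\Big(1-\frac2{c\sqrt N}\Big)\sqrt N\,g(\lm'T_k/N).
\]
By scaling and (\ref{lip}), $P(N,g)\le p(\Lm+o(1))+O(\ell^{-3})\sim p(\Lm)$.

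Conversely, fix $\ep\in(0,\frac12)$ and put $\lm''=\Lm+\ep$. By scaling and
(\ref{lip}), with probability at least $e^{-2C_g\ep}p(\Lm)$ there is a time $t$
with
\[
B_t\ge\sqrt N g(\lm''t/N)+1 .
\]
Since $g(u)\ge c(1+u)$, the reflection principle and time inversion show that
such a $t$ with $\lm''t/N\notin[1/m,m]$ exists with probability at most
$2e^{-c^2\Lm m/2}$. Fix $m$ so that this is $O(\ell^{-3})$. Apart from that
event, $T/(2m)\le t\le mT$.

Apply (\ref{tame}), and Lemma \ref{Lclock} with $\ep/(2m)$ in place of $\ep$.
Outside probability $O(\Lm^3/\ell)=o(p(\Lm))$, they give $\omega(t)\le\lm''t$.
Then $k=\lfloor\omega(t)\rfloor$ satisfies $X_k^*\ge B_t-1\ge\sqrt N g(k/N)$.
Letting $\ep\to0$ finishes the proof. \qed

\section{Proof of Theorem \ref{T3}}\label{appD}

Let $d_0=\lceil(\ln\ell)^2\rceil$. For $d\ge d_0$ we have $\theta\to1$ uniformly
and $v(N,d_0)\le v(N,d)\le N$. So we may assume that $d\le d_0$.

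Put $\phi(t)=\frac12(t-1-\ln t)$, so that $d\phi(\theta)=\ln\ell$. Since
$t/4-\frac12\le\phi(t)\le t/2$ for $t\ge1$, we have
$2\ln\ell\le d\theta\le4\ln\ell+2d$. Thus $d\theta\to\infty$ and
$d\theta=\ell^{o(1)}$. Fix $\ep\in(0,\frac12)$. We need two estimates:
\begin{equation}\label{chi}
\Pr\{\chi_d^2>sd\theta\}\le\ell^{-s}\quad(s\ge1),\qquad
\Pr\{\chi_d^2>(1-\ep)d\theta\}\ge\ell^{-1+\ep-o(1)} .
\end{equation}
The first follows from Chernoff's bound $\Pr\{\chi_d^2>dt\}\le e^{-d\phi(t)}$,
because $\phi(s\theta)\ge s\phi(\theta)$ by convexity. For the second, Stirling's
formula shows that the density of $\chi_d^2$ at $dt$ is at least
$c\,d^{-1/2}t^{-1}e^{-d\phi(t)}$. Integrate it over $[dt_0,dt_0+1]$, where
$t_0=1\vee(1-\ep)\theta$, using $\phi'\le\frac12$ and
$\phi(t_0)\le(1-\ep)\phi(\theta)$.

\subsection{Proof of the Upper Bound}

Let $G$ be an independent standard Gaussian vector in $\mathbb R^d$, and let
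$\preceq$ be the semidefinite order. The next lemma is Lindeberg's argument with
a completed variance, a device used by Bolthausen \cite{Bolt}.

\begin{lemma}\label{Llind}
Let $Y_0=0,Y_1,\dots,Y_m$ be a martingale in $\mathbb R^d$ with
$\|Y_k-Y_{k-1}\|\le m^{-1/2}$ and $\|Y_m\|\le1$. Let $\Sigma_k$ be the sum of the
conditional covariance matrices of its first $k$ increments. For a deterministic
$\Sigma\succeq0$ and $\eta>0$, let
$\mathcal A=\{0\preceq\Sigma-\Sigma_m\preceq2\eta\,\mathrm{Id}\}$. Then
\[
\Pr\{\|\Sigma^{1/2}G\|\ge1+2\ep\}\le\Pr(\mathcal A^c)
+\Pr\{2\eta\chi^2_d>\ep^2\}+C_\ep m^{-1/2}.
\]
\end{lemma}

\begin{proof}
Choose a smooth radial $f:\mathbb R^d\to[0,1]$ that is $0$ for $\|z\|\le1+\ep$
and $1$ for $\|z\|\ge1+2\ep$, with third directional derivatives bounded in terms
of $\ep$ only. Let $\kappa$ be the largest $k\le m$ with $\Sigma_k\preceq\Sigma$.
The event $\{\kappa\ge k\}$ is known at time $k-1$, and on it so is the function
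\[
f_k(z)=\E_Gf\big(z+(\Sigma-\Sigma_k)^{1/2}G\big).
\]
On this event,
$f_{k-1}(z)=\E_Gf_k(z+(\Sigma_k-\Sigma_{k-1})^{1/2}G)$. The Gaussian increment
here has the same conditional mean and covariance as $Y_k-Y_{k-1}$, and both have
third absolute moment $O(m^{-3/2})$. By Taylor's formula, the conditional mean of
$f_k(Y_k)-f_{k-1}(Y_{k-1})$ is $O_\ep(m^{-3/2})$. Summing gives
$f_0(0)\le\E f_\kappa(Y_\kappa)+C_\ep m^{-1/2}$. On $\mathcal A$ we have
$\kappa=m$ and $f_m(Y_m)\le\Pr\{2\eta\chi_d^2>\ep^2\}$.
\end{proof}

Put $t_*=(1+2\ep)^2/((1-\ep)\theta)$. Every orthonormal basis contains a vector
$u$ with $u^\top\Sigma u\ge\tr\Sigma/d$. So $G/\|G\|$, which is uniform on the
sphere and independent of $\|G\|$, has this property with probability at least
$1/d$. By (\ref{chi}), for $\Sigma\succeq0$,
\begin{equation}\label{aniso}
\tr\Sigma\ge t_*\quad\Longrightarrow\quad
\Pr\{\|\Sigma^{1/2}G\|\ge1+2\ep\}\ge\ell^{-1+\ep-o(1)} .
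\end{equation}

Let $X$ be a martingale as in the definition of $v(N,d)$, held constant after
time $N$. Let $C_k$ be the conditional covariance matrix of $X_k-X_{k-1}$, so
that $\tr C_k\le1$. For $m$ a power of $2$, let $\bar C_{m,i}$ be the average of
$C_k$ over $im<k\le(i+1)m$. Bessel's inequality for the Haar system, in the
Frobenius norm, gives
\[
\sum_m\sum_i\frac m2\|\bar C_{m,2i}-\bar C_{m,2i+1}\|_F^2\le\sum_k\|C_k\|_F^2\le N .
\]
Hence there is a power of two $m\in[N^{1/3},N^{2/3}]$ for which the average of
$\E\|\bar C_{m,2i}-\bar C_{m,2i+1}\|_F^2$ over $0\le i<N/(2m)$ is $O(1/\ell)$.
Put $\eta=\ell^{-\ep/4}$ and
$\mathcal B_i=\{\|\bar C_{m,2i}-\bar C_{m,2i+1}\|_F>\eta\}$. The average of
$\Pr(\mathcal B_i)$ is then $O(\ell^{-1+\ep/2})$.

Condition on the past at time $(2i+1)m$. Apply Lemma \ref{Llind} to the next $m$
increments of $X/\sqrt m$, with $\Sigma=\bar C_{m,2i}+\eta\,\mathrm{Id}$. Here
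$\mathcal A^c\subseteq\mathcal B_i$, and the last two terms in the lemma sum to
at most $1/\ell$. Using (\ref{aniso}) and taking expectations, we get
\[
\ell^{-1+\ep-o(1)}\Pr\{\tr\bar C_{m,2i}\ge t_*\}\le\Pr(\mathcal B_i)+1/\ell .
\]
So the average of $\Pr\{\tr\bar C_{m,2i}\ge t_*\}$ is at most
$\ell^{-\ep/2+o(1)}$. Off $\mathcal B_i$, the traces of $\bar C_{m,2i}$ and
$\bar C_{m,2i+1}$ differ by at most $d\eta$, and they never exceed $1$. Therefore
\[
\E\|X_N\|^2=m\sum_i\E\tr\bar C_{m,i}
\le(N+2m)\big(t_*+d\eta+\ell^{-\ep/2+o(1)}\big)=(1+o(1))Nt_* .
\]
Letting $\ep\to0$ gives the upper bound.

\subsection{Proof of the Lower Bound}

Use $X^*$ with a $d$-dimensional $B$. Put $\lm=(1+\ep)^2d\theta+1$,
$t=N/(\lm+1)$ and $\eta=\ell^{-\ep/4}$. With probability $1-o(1)$, no interval in
$[0,t]$ shorter than $\ell^{-2}$ has $\|B(I)\|>\frac12$. The remaining lengths
occupy $O(\ell/\eta)$ rows of cells. Inequality (\ref{cells}) remains valid with
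norms. On this event it bounds $\omega(t)-\lm t$ by a non-negative variable of
mean
\[
O(t\ell\eta^{-2})\,\E(S_{K_{00}}-\lm)_+ .
\]
Let $\zeta=\sup_{s\le\eta}\|B_s\|+\sup_{s\le3\eta}\|B_{1+s}-B_1\|$, with $s\ge0$.
Then $S_{K_{00}}\le(1+\ep)\|B_1\|^2+(1+1/\ep)\zeta^2$, and
$\E\zeta^{2p}\le C_p(d\eta)^p$ for each $p\ge1$. By (\ref{chi}), with $p$ fixed
and large,
\[
\E(S_{K_{00}}-\lm)_+\le2d\theta\int_{1+\ep}^\infty\ell^{-s}\,ds
+(1+1/\ep)^p\,\E\zeta^{2p}\le\ell^{-1-\ep+o(1)} .
\]
The mean above is thus $o(t)$. So $\omega(t)<(\lm+1)t=N$, and hence $T_N^*>t$,
with probability $1-o(1)$. By Lemma \ref{Lstar},
\[
v(N,d)\ge(1-o(1))\,dt\sim\frac{N}{(1+\ep)^2\theta}.
\]
Letting $\ep\to0$ gives the lower bound.

\subsection{The Refinement in Dimension One}

For a martingale with the integer clock, the embedding of Appendix \ref{appB}
gives $X_N=B_{T_N}$. With $t=N(1+1/\ell)/\lm_*$, Lemma \ref{Lemb} yields
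\[
\E X_N^2\le\E B_{T_N\wedge t}^2+N\Pr\{T_N>t\}\le t+O(N\ell^{-3})
=\frac N{\Lm+o(1)} .
\]
Conversely, let $t'=N/(\Lm+2\ep)\le T$. By Lemma \ref{Lclock} and (\ref{tame}),
$\omega(t')\le\Lm t'+\ep T<N$ outside probability $O(\Lm^3/\ell)$. Hence
\[
\E(X_N^*)^2=\E T_N^*\ge\big(1-O(\Lm^3/\ell)\big)t'=\frac N{\Lm+2\ep+o(1)},
\]
and $\ep$ is arbitrary. \qed

\end{document}
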